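\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\LARGE A short proof of the mean-field limit and its fluctuations for non-linear Hawkes processes on a dense Erd\H{o}s--R\'enyi graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\emph{AMS subject classification.} {\tt 60G55} (Primary), {\tt 60F17} (Secondary).}
\footnotetext{\emph{Keywords and phrases.} Hawkes process; inhibition; random graph; functional central limit theorem; Volterra equation}}

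\begin{abstract}
\noindent
We consider a non-linear Hawkes process on a directed Erd\H{o}s--R\'enyi graph with $N$ vertices, a fixed edge probability and independent signs that make each vertex excitatory or inhibitory. Interactions are of size $1/N$, the transfer function is bounded and Lipschitz, and the kernel is in $\mathcal C_b^1$. A theorem of Stiefel gives a law of large numbers for the inputs to the vertices, propagation of chaos and, if the transfer function has a Lipschitz derivative, a functional central limit theorem. We give a short proof of all three statements. It consists of one Gronwall estimate, a second moment bound that closes the equation for the fluctuations at finite $N$, and one application of the martingale central limit theorem.
\end{abstract}

\section{Introduction}

The point processes of Hawkes \cite{Hawkes} have a jump rate that depends on their own past through a convolution. In the multivariate version they serve as models of neural networks, with one component for the spikes of each neuron. If some neurons inhibit others, the input to a neuron can be negative, and a non-linear transfer function is needed to turn it into a rate; see \cite{BM}.

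On the complete graph, large networks of this kind are well understood. Propagation of chaos is proved in \cite{DFH}, and in \cite{Ch1} for a model with age dependence and random interactions. Central limit theorems are obtained in \cite{Ch2,HS}, and in \cite{PRS} for neurons with random signs. On inhomogeneous random graphs, the mean-field limit is derived in \cite{AN}. Stiefel \cite[Theorem~1]{St} treats neurons with random signs on an Erd\H{o}s--R\'enyi graph and also identifies the joint fluctuations of the inputs to finitely many vertices.

The purpose of this paper is to give a simpler proof of Stiefel's theorem, which is restated as Theorem~\ref{T1} below. The obstacle is that the fluctuation at a vertex is driven by a weighted average of the fluctuations at all vertices, and these are not independent of the weights. The proof in \cite{St}, the only one we know of, finds the limits of three different averages in turn. It relies on Skorohod representations of the noise, on limit theorems for several sums of weights, on a lemma in twelve parts about error terms, and on four Gronwall arguments.

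\medskip

We close the equation before taking any limit. First, we regard the mean fluctuation as the fluctuation at an additional vertex $0$, so that it needs no separate treatment. A single Gronwall estimate bounds all moments of all fluctuations, and this already gives the law of large numbers and propagation of chaos. The main step is to average the equation for the fluctuations against a \emph{centered} column of the weight matrix. This reproduces the right-hand side of the same equation, with coefficients that are smaller by a factor $N^{-1/2}$. Hence the weighted average seen by any vertex is a fixed multiple of the mean fluctuation, up to an error $O(N^{-1/2})$ in $L^1$. What remains is a linear Volterra system of fixed dimension. Its noise is read off from one martingale, which reveals first the graph and then the spikes.

\medskip

Several ingredients come from earlier work. Writing the fluctuations as a continuous image of a martingale plus a small remainder is the method of Heesen and Stannat \cite{HS} for the complete graph. The coupling by thinning is that of \cite{DFH}. The splitting into weights, compensated spikes and feedback, and the use of sixth moments, follow \cite{St}, where uncentered sums over paths of length two also occur. For diffusions on Erd\H{o}s--R\'enyi graphs, Coppini, Lu\c{c}on and Poquet \cite{CLP} expand in centered edge variables and close the expansion with Grothendieck inequalities. Our contribution is the reduction described above, for which second moments of the weights suffice. No result of \cite{St} or \cite{PRS} is used.

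\section{Model and assumptions}

\begin{definition}[Non-linear Hawkes process]\label{def}
Let $h:\R\to[0,\infty)$ be Lipschitz, and let $\varphi_{ji}:[0,\infty)\to\R$, $1\le i,j\le N$, be locally integrable. Counting processes $Z^1,\dots,Z^N$ that start at $0$ and have no common jumps form a \emph{Hawkes process} with transfer function $h$ and kernels $(\varphi_{ji})$ if the intensity of $Z^i$ at time $t$ is
\[
h\Big(\sum_{j=1}^N\int_{[0,t)}\varphi_{ji}(t-s)\,dZ^j_s\Big).
\]
\end{definition}

\noindent
Such a process exists and its law is unique; see Section~\ref{ss:thinning}. In the model of \cite{St} the kernels are random.

\begin{assumption}[Mean-field setting]\label{ass}
Fix $p,q\in[0,1]$.
\begin{enumerate}
\item The random variables $U_j\in\{-1,1\}$ and $V_{ji}\in\{0,1\}$, $i,j\ge1$, are independent, with $\mathbf P(U_j=1)=p$ and $\mathbf P(V_{ji}=1)=q$.
\item The function $h\ge0$ is bounded and Lipschitz, and $\varphi\in\mathcal C^1_b([0,\infty))$, that is, $\varphi$ and $\varphi'$ are bounded and continuous.
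\item Given $(U,V)$, the process $Z^N=(Z^{N,1},\dots,Z^{N,N})$ is a Hawkes process with transfer function $h$ and kernels $\varphi_{ji}=\frac1N U_jV_{ji}\varphi$.
\end{enumerate}
\end{assumption}

\noindent
Thus $V_{ji}$ indicates the edge $j\to i$, and $U_j$ is the sign of vertex $j$. The intensity of $Z^{N,i}$ is $h(I^{N,i}_{t-})$, where
\begin{equation}\label{eq:IN}
I^{N,i}_t:=\frac1N\sum_{j=1}^N U_jV_{ji}\int_{[0,t]}\varphi(t-s)\,dZ^{N,j}_s
\end{equation}
is the \emph{input} to vertex $i$.

\section{Results on the mean-field model}

The limiting input is the solution $I$ of
\begin{equation}\label{eq:I}
I_t=(2p-1)q\int_0^t\varphi(t-s)h(I_s)\,ds .
\end{equation}
Since $\varphi$ is bounded and $h$ is bounded and Lipschitz, Picard iteration shows that there is exactly one solution, and that it is continuous. We write $\Rightarrow$ for convergence in law in the Skorohod space $\mathcal D_{\R^d}([0,\infty))$ as $N\to\infty$. All laws include the randomness of $(U,V)$.

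\begin{theorem}[Mean-field limit and fluctuations; Stiefel \cite{St}]\label{T1}
Let Assumption~\ref{ass} hold, and let $n\ge1$.
\begin{enumerate}
\item Almost surely, for every $T>0$,
\[
\max_{1\le i\le N}\,\sup_{t\le T}|I^{N,i}_t-I_t|\xrightarrow{N\to\infty}0 .
\]
\item We have $(Z^{N,1},\dots,Z^{N,n})\Rightarrow(\bar Z^1,\dots,\bar Z^n)$, where the $\bar Z^i$ are independent Poisson processes with intensity $h(I_t)$ at time $t$. All these processes can be constructed on one probability space so that the convergence holds almost surely in the Skorohod topology.
\item Suppose in addition that $h\in\mathcal C^1(\R)$ and that $h'$ is Lipschitz. Put $K^{N,k}=\sqrt N(I^{N,k}-I)$ and $\overline K^N=\frac1N\sum_{i=1}^NK^{N,i}$. Then
\[
\big(\overline K^N,K^{N,1},\dots,K^{N,n}\big)\Rightarrow\big(\overline K,K^1,\dots,K^n\big).
\]
The limit is the unique continuous solution of
\begin{equation}\label{eq:limit}
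\begin{aligned}
\overline K_t&=\int_0^t\varphi(t-s)\,d\overline G_s,\qquad K^k_t=\int_0^t\varphi(t-s)\,dG^k_s,\\
\overline G_t&=q\Big(\int_0^t\big(Wh(I_s)+(2p-1)h'(I_s)\overline K_s\big)ds+\int_0^t\sqrt{h(I_s)}\,dB_s\Big),\\
G^k_t&=\overline G_t+\sqrt{q(1-q)}\Big(\int_0^t\widetilde W^kh(I_s)\,ds+\int_0^t\sqrt{h(I_s)}\,d\widetilde B^k_s\Big),
\end{aligned}
\end{equation}
where $W\sim N(0,4p(1-p))$, the variables $\widetilde W^1,\dots,\widetilde W^n\sim N(0,1)$ and the standard Brownian motions $B,\widetilde B^1,\dots,\widetilde B^n$ are all independent.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]
In \cite{St} it is also assumed that $p\ne\frac12$ and that $\sqrt h$ is Lipschitz. We need neither assumption. For $p=\frac12$ the interactions are still of size $1/N$; the scaling $1/\sqrt N$, discussed heuristically in \cite[Section~3.2]{St}, is not treated here. The input in \cite{St} is written as the left limit $I^{N,i}_{t-}$. As $I$ is continuous, part~1 holds for the left limits too, while convergence in $\mathcal D$ refers to the right-continuous version \eqref{eq:IN}.
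\end{remark}

\section{Proofs}

Sections~\ref{ss:conv}--\ref{ss:weights} contain one short lemma each, on the convolution, the spikes and the weights. Theorem~\ref{T1} is proved in Section~\ref{ss:proof}.

Fix $T>0$ and put
\[
m=(2p-1)q,\qquad \Lambda_t=\int_0^th(I_s)\,ds .
\]
We write $|x|_t=\sup_{s\le t}|x_s|$ for a path, $\|\cdot\|_r$ for the norm of $L^r(\mathbf P)$, and $\|X\|_{r,t}=\|\,|X|_t\|_r$ for a process. Sums over $i$ or $j$ run from $1$ to $N$. Constants $C$ may depend on $h,\varphi,T,n$ and the exponent $r$, but never on $N$ or on a vertex.

We use two standard results on c\`adl\`ag martingales that start at $0$.
\begin{itemize}
\item \emph{The Burkholder--Davis--Gundy (BDG) inequality} \cite[Theorem~26.12]{Ka}. For $r\ge2$, we have $\|S\|_{r,T}^2\le C_r\|[S]_T\|_{r/2}$, where $[S]$ is the quadratic variation.
\item \emph{The martingale central limit theorem} \cite[Theorem~7.1.4]{EK}. Let $S^N$ be square integrable martingales in $\R^d$ with predictable covariation matrices $\langle S^N\rangle$. Suppose that the jumps of $S^N$ and $\langle S^N\rangle$ are bounded by constants tending to $0$, and that $\langle S^N\rangle_t\to\Gamma_t$ in probability for each $t$, with $\Gamma$ deterministic and continuous. Then $S^N\Rightarrow S$, the continuous centered Gaussian process with independent increments and $\operatorname{Cov}(S_t)=\Gamma_t$.
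\end{itemize}

\subsection{A convolution lemma}\label{ss:conv}

For a c\`adl\`ag path $x$ define, componentwise,
\begin{equation}\label{eq:Phi}
(\Phi x)_t=\varphi(0)x_t+\int_0^t\varphi'(t-s)x_s\,ds,
\qquad\text{so that}\qquad |\Phi x|_t\le C|x|_t\quad(t\le T).
\end{equation}
If $x$ is a semimartingale with $x_0=0$, integration by parts gives $(\Phi x)_t=\int_{[0,t]}\varphi(t-s)\,dx_s$. The next lemma is a version of the resolvent argument in \cite{HS}.

\begin{lemma}\label{l:conv}
Let $h\in\mathcal C^1(\R)$. For each $x=(x^0,\dots,x^n)\in\mathcal D_{\R^{n+1}}([0,\infty))$, the system
\begin{equation}\label{eq:volterra}
y^k_t=x^k_t+m\int_0^th'(I_s)(\Phi y^0)_s\,ds,\qquad k=0,\dots,n,
\end{equation}
has a unique c\`adl\`ag solution $y$. The map $\Psi:x\mapsto\Phi y$ is measurable, and it is Skorohod continuous at every continuous $x$.
\end{lemma}

\begin{proof}
Write the system as $y=x+Ly$. By \eqref{eq:Phi}, $|Ly|_t\le C\int_0^t|y|_s\,ds$ for $t\le T$, so $|L^\ell y|_T\le (CT)^\ell|y|_T/\ell!$. Hence $y=\sum_{\ell\ge0}L^\ell x$ is the unique solution. The series shows that $\Psi$ is linear and measurable, with $|\Psi x|_T\le C|x|_T$. Finally, Skorohod convergence to a continuous path is the same as locally uniform convergence.
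\end{proof}

\subsection{Construction of the Hawkes process by thinning}\label{ss:thinning}

Let $\pi_1,\pi_2,\dots$ be independent Poisson random measures on $[0,\infty)^2$ with Lebesgue intensity, independent of $(U,V)$. The equations
\begin{equation}\label{eq:thin}
Z^{N,j}_t=\pi_j\big\{(s,z):s\le t,\ z\le h(I^{N,j}_{s-})\big\},\qquad j=1,\dots,N,
\end{equation}
have a unique solution, obtained by going through the finitely many atoms in $[0,T]\times[0,\sup h]$ in the order of time. Given $(U,V)$, this solution is a Hawkes process, and every Hawkes process with the same parameters can be represented in this way \cite[Proposition~3]{DFH}. We therefore work with \eqref{eq:thin}.

Let $\mathcal F_t$ be generated by $(U,V)$ and the atoms up to time $t$. The processes
\[
M^j_t=Z^{N,j}_t-\int_0^th(I^{N,j}_s)\,ds
\]
are $(\mathcal F_t)$-martingales with $[M^i,M^j]=1_{i=j}Z^{N,j}$ and $\langle M^i,M^j\rangle=1_{i=j}\int_0^\cdot h(I^{N,j}_s)\,ds$. Moreover,
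\begin{equation}\label{eq:dom}
Z^{N,j}_T\le P_j:=\pi_j\big([0,T]\times[0,\sup h]\big),
\end{equation}
where $P_j$ is Poisson with mean $T\sup h$ and independent of $\mathcal F_0$.

\begin{lemma}\label{l:spikes}
For $r\ge2$ and bounded $\mathcal F_0$-measurable random variables $b_1,\dots,b_N$,
\[
\Big\|\frac1{\sqrt N}\sum_jb_jM^j\Big\|_{r,T}\le C\max_j\|b_j\|_r .
\]
\end{lemma}

\begin{proof}
This martingale has quadratic variation at most $\frac1N\sum_jb_j^2P_j$ at time $T$. By independence, $\|b_j^2P_j\|_{r/2}\le C\|b_j\|_r^2$. Apply the BDG and Minkowski inequalities.
\end{proof}

\subsection{Moments of the synaptic weights}\label{ss:weights}

We give the weight matrix an additional column $0$, the average of all the others:
\[
w_{ji}=U_jV_{ji}\quad(1\le i\le N),\qquad w_{j0}=\frac1N\sum_iw_{ji},\qquad a_{jk}=w_{jk}-m\quad(0\le k\le N).
\]
The rows $(w_{j0},\dots,w_{jN})$, $1\le j\le N$, are independent and identically distributed. We have $|w_{jk}|\le1$, $|a_{jk}|\le2$ and $\E[a_{jk}]=0$. The following sums over paths $j\to i\to k$ will be needed:
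\begin{equation}\label{eq:bc}
b_{jk}=\frac1N\sum_iw_{ji}a_{ik},\qquad c_k=\frac1{N^{3/2}}\sum_{i,j}a_{ji}a_{ik}.
\end{equation}

\begin{lemma}\label{l:weights}
For $r\ge2$, $1\le j\le N$ and $0\le k\le N$,
\[
\Big\|\frac1{\sqrt N}\sum_ia_{ik}\Big\|_r\le C,\qquad
\|b_{jk}\|_2\le\frac4{\sqrt N},\qquad
\|c_k\|_2\le\frac{10}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
The first bound is the BDG inequality for the partial sums of the independent, centered $a_{ik}$, whose quadratic variation is at most $4N$. For the other two, note that a product of entries has mean zero if one factor is an entry of $a$ and no other factor comes from the same row.

In $b_{jk}$, the terms with $i\ne j$ are therefore orthogonal. All terms are bounded by $2$, so $N\|b_{jk}\|_2\le2+2\sqrt N$.

In $c_k$, all terms are bounded by $4$, and there are $N$ terms with $i=j$. For $i\ne j$ and $i'\ne j'$, the product $a_{ji}a_{ik}a_{j'i'}a_{i'k}$ has its factors in the rows $j,i,j',i'$. It has mean zero unless $\{i,j\}=\{i',j'\}$, which leaves at most $2N^2$ quadruples. Thus $N^{3/2}\|c_k\|_2\le4N+\sqrt{32}\,N\le10N$.
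\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{ss:proof}

Put $K^{N,i}=\sqrt N(I^{N,i}-I)$ for $1\le i\le N$, and $K^{N,0}=\frac1N\sum_iK^{N,i}=\overline K^N$. By \eqref{eq:IN}, \eqref{eq:I} and the definition of column $0$,
\[
K^{N,k}=\Phi G^{N,k},\qquad G^{N,k}:=\frac1{\sqrt N}\sum_j\big(w_{jk}Z^{N,j}-m\Lambda\big),\qquad 0\le k\le N .
\]
Let $H^j=\sqrt N\big(h(I^{N,j})-h(I)\big)$, so that $|H^j_s|\le C|K^{N,j}_s|$. Substituting $Z^{N,j}=\Lambda+M^j+N^{-1/2}\int_0^\cdot H^j_s\,ds$ gives the identity on which the whole proof rests:
\begin{equation}\label{eq:main}
G^{N,k}_t=\underbrace{\frac1{\sqrt N}\sum_ja_{jk}\Lambda_t+\frac1{\sqrt N}\sum_jw_{jk}M^j_t}_{=:\,X^{N,k}_t}+\frac1N\sum_jw_{jk}\int_0^tH^j_s\,ds .
\end{equation}

\medskip\noindent
{\bf Proof of 1.}
Let $r\ge2$ and $f(t)=\max_{0\le k\le N}\|K^{N,k}\|_{r,t}$, which is finite by \eqref{eq:dom}. Lemmas~\ref{l:spikes} and~\ref{l:weights} give $\|X^{N,k}\|_{r,T}\le C$. By \eqref{eq:Phi}, \eqref{eq:main} and Minkowski's inequality, $f(t)\le C+C\int_0^tf(s)\,ds$ for $t\le T$. Gronwall's inequality yields
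\begin{equation}\label{eq:moments}
\max_{0\le k\le N}\|K^{N,k}\|_{r,T}\le C .
\end{equation}
Taking $r=6$, we obtain
\[
\E\Big[\sum_{N\ge1}\max_{1\le i\le N}|I^{N,i}-I|_T^6\Big]\le\sum_{N\ge1}N\cdot CN^{-3}<\infty .
\]
So the terms of the series tend to $0$ almost surely, simultaneously for all integers $T$. This argument uses only the law of $(U,V,Z^N)$ for each $N$, so it applies however the systems of different sizes are coupled.

\medskip\noindent
{\bf Proof of 2.}
The processes $\bar Z^i_t=\pi_i\{(s,z):s\le t,\ z\le h(I_s)\}$ are independent Poisson processes with intensity $h(I_t)$. Almost surely, $\pi_1,\dots,\pi_n$ have finitely many atoms in $[0,T]\times[0,\sup h]$, and none lies on the curve $z=h(I_s)$. By part~1, $h(I^{N,i}_{s-})\to h(I_s)$. For all large $N$, each of these atoms is therefore counted in \eqref{eq:thin} if and only if it is counted by $\bar Z^i$. Thus $(Z^{N,i})_{i\le n}$ eventually equals $(\bar Z^i)_{i\le n}$ on $[0,T]$. As $T$ is arbitrary, we have Skorohod convergence almost surely, and hence in law.

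\medskip\noindent
{\bf Proof of 3.}
Let $N\ge n$. We write $K^N$, $G^N$, $X^N$ and so on for the vectors with components $k=0,\dots,n$.

\medskip\noindent
{\bf Step 1: Closing the equation.}
The weighted average of fluctuations seen by vertex $k$ is
\begin{equation}\label{eq:split}
\frac1N\sum_iw_{ik}K^{N,i}=mK^{N,0}+D^{N,k},\qquad D^{N,k}:=\frac1N\sum_ia_{ik}K^{N,i}.
\end{equation}
To see that $D^{N,k}$ is small, multiply \eqref{eq:main} for vertex $i$ by $a_{ik}/N$, sum over $i$ and apply $\Phi$. In the notation \eqref{eq:bc}, the result is
\[
D^{N,k}=\Phi\Big(c_k\Lambda+\frac1{\sqrt N}\sum_jb_{jk}M^j+\frac1N\sum_jb_{jk}\int_0^\cdot H^j_s\,ds\Big).
\]
We bound the second term by Lemma~\ref{l:spikes}. For the third we use the Cauchy--Schwarz inequality, which requires no independence between $b_{jk}$ and $H^j$. With Lemma~\ref{l:weights} and \eqref{eq:moments}, this gives
\begin{equation}\label{eq:key}
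\|D^{N,k}\|_{1,T}\le C\Big(\|c_k\|_2+\max_j\|b_{jk}\|_2+\max_j\|b_{jk}\|_2\,\|H^j\|_{2,T}\Big)\le\frac C{\sqrt N}.
\end{equation}
By \eqref{eq:split}, the identity \eqref{eq:main} can now be written as
\begin{equation}\label{eq:closed}
G^{N,k}_t=X^{N,k}_t+R^{N,k}_t+m\int_0^th'(I_s)K^{N,0}_s\,ds,
\end{equation}
where
\[
R^{N,k}_t=\int_0^t\Big(h'(I_s)D^{N,k}_s+\frac1N\sum_jw_{jk}\big(H^j_s-h'(I_s)K^{N,j}_s\big)\Big)ds .
\]
Since $h'$ is Lipschitz, $|H^j_s-h'(I_s)K^{N,j}_s|\le CN^{-1/2}(K^{N,j}_s)^2$, which is controlled by \eqref{eq:moments}. Also, \eqref{eq:closed} is the system \eqref{eq:volterra}, because $K^{N,0}=\Phi G^{N,0}$. Together with \eqref{eq:key} and Lemma~\ref{l:conv}, we conclude that
\begin{equation}\label{eq:rep}
K^N=\Psi(X^N+R^N),\qquad \|R^N\|_{1,T}\le\frac C{\sqrt N}.
\end{equation}

\medskip\noindent
{\bf Step 2: Convergence of the noise.}
The two sums in $X^N$ can be run one after the other as a single martingale. Set
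\[
S^{N,k}_t=\frac1{\sqrt N}\sum_{j\le N(t\wedge1)}a_{jk}+\frac1{\sqrt N}\sum_jw_{jk}M^j_{(t-1)^+},\qquad 0\le k\le n,
\]
so that
\begin{equation}\label{eq:XS}
X^N_t=\Lambda_tS^N_1+\big(S^N_{1+t}-S^N_1\big).
\end{equation}
Consider the filtration that is generated by the first $\lfloor Nt\rfloor$ rows of $w$ for $t<1$, and equals $\mathcal F_{t-1}$ for $t\ge1$. In this filtration $S^N$ is a square integrable martingale with
\[
\langle S^{N,k},S^{N,l}\rangle_t=\frac{\lfloor N(t\wedge1)\rfloor}N\big(\E[w_{1k}w_{1l}]-m^2\big)+\frac1N\sum_jw_{jk}w_{jl}\int_0^{(t-1)^+}h(I^{N,j}_s)\,ds .
\]
The jumps of $S^N$ and of $\langle S^N\rangle$ are at most $C/\sqrt N$. Let
\[
\Sigma_{kl}=q^2+q(1-q)1_{k=l\ge1}.
\]
As $U_1^2=1$, we have $\E[w_{1k}w_{1l}]=\Sigma_{kl}$ for $k,l\ge1$. Averaging over the columns gives $\E[w_{1k}w_{1l}]=\Sigma_{kl}+q(1-q)/N$ if $k=0$ or $l=0$. The average $\frac1N\sum_jw_{jk}w_{jl}$ has variance at most $1/N$, so it tends to $\Sigma_{kl}$ in probability. Since $h(I^{N,j})\to h(I)$ uniformly in $j$ and on compact time intervals by part~1,
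\[
\langle S^{N,k},S^{N,l}\rangle_t\longrightarrow(t\wedge1)(\Sigma_{kl}-m^2)+\Lambda_{(t-1)^+}\Sigma_{kl}\qquad\text{in probability}.
\]
By the martingale central limit theorem, $S^N\Rightarrow S$, a continuous centered Gaussian process with independent increments and this covariance. In particular, $S_1$ is independent of $S_{1+\cdot}-S_1$. Put $\widetilde W^0=0$ and $\widetilde B^0=0$. Comparing covariances, and using $q^2-m^2=4p(1-p)q^2$, we see that these two objects can be realized as
\begin{align*}
S^k_1&=qW+\sqrt{q(1-q)}\,\widetilde W^k,\\
S^k_{1+t}-S^k_1&=\int_0^t\sqrt{h(I_s)}\,\big(q\,dB_s+\sqrt{q(1-q)}\,d\widetilde B^k_s\big).
\end{align*}
The map in \eqref{eq:XS} is continuous at continuous paths. Hence $X^N\Rightarrow X$, where $X_t=\Lambda_tS_1+(S_{1+t}-S_1)$.

\medskip\noindent
{\bf Step 3: Conclusion.}
The bound in \eqref{eq:rep} holds for every $T$, so $X^N+R^N\Rightarrow X$. As $X$ is continuous, Lemma~\ref{l:conv} and the continuous mapping theorem give $K^N\Rightarrow\Psi X$. With $G^0=\overline G$ and $K^0=\overline K$, the equations \eqref{eq:limit} read
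\[
K^k=\Phi G^k,\qquad G^k_t=X^k_t+m\int_0^th'(I_s)K^0_s\,ds,\qquad k=0,\dots,n .
\]
By Lemma~\ref{l:conv}, their unique solution is $(\overline K,K^1,\dots,K^n)=\Psi X$. \qed

\end{document}
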